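\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\inte}{\operatorname{int}}

\begin{document}

\title{\textbf{Repeated Implementation by Finite Mechanisms:\\ When Time Can Replace Money}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A planner faces the same agents in every period. Their preferences change over time and are commonly known among them. We ask which social choice functions she can implement exactly, in every period and in every mixed-strategy subgame perfect equilibrium, by finite mechanisms with lotteries. States and alternatives are finite, and the agents observe a public randomization device. With off-equilibrium transfers, two or more agents, any discount factor and a full-support Markov state, dynamic monotonicity is necessary and sufficient. It is also necessary for pure-strategy implementation by arbitrary mechanisms, so integer games add nothing. If distinct states predict the next state differently, every social choice function is implementable. We then remove the transfers. Suppose that states are i.i.d., the rule is efficient in its range, and a richness condition lets the planner punish all agents but any chosen one. Then the rule can be implemented repeatedly without money if and only if it can be implemented once with money. This holds at every discount factor with three or more agents, and at high discount factors with two.
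\end{abstract}

\section{Introduction}

Many institutions make the same kind of decision again and again. A committee votes on a stream of proposals, or a department assigns a scarce resource every week. The members know one another's current preferences, but the planner who wrote the rules does not. She would like every equilibrium of the ongoing relationship to produce the right decision at every date.

The general solutions to such problems follow \citet{M99} in eliminating unwanted equilibria by integer or modulo games. \citet{J92} objected that the former work by denying the agents a best response, and that the latter leave unwanted mixed equilibria. For a single decision, \citet{CKSX} (hereafter CKSX) answer this objection: with lotteries and off-equilibrium transfers, a finite mechanism implements any Maskin-monotonic social choice function (SCF) in mixed strategies. They end by suggesting that continuation values could take the place of their transfers, and they leave the formal connection with repeated implementation open.

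Repetition also creates a problem, because the agents can use the future to reward one another for misreporting. The known characterizations of repeated implementation deal with this by returning to integer or modulo games. With finite mechanisms, \citet{LS15} eliminate unwanted mixed equilibria by assuming that agents prefer less complex strategies. We use finite mechanisms with lotteries, keep all messages public, and impose no refinement beyond subgame perfection.

Our first result (Theorem \ref{th1}) allows transfers, as CKSX do. There are at least two agents, the discount factor is arbitrary, the state follows a full-support Markov chain, and the agents observe a public randomization device. An SCF is then implementable by finite mechanisms in mixed strategies if and only if it is \emph{dynamically monotonic}. No other SCF can be implemented even with arbitrary mechanisms and even if mixed strategies are ignored. When distinct states have distinct transition probabilities, every SCF is dynamically monotonic (Corollary \ref{cor1}). With transfers, therefore, an arbitrarily small amount of persistence in preferences removes all restrictions on the rule.

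Our second result (Theorem \ref{th2}) uses no transfers, on or off the equilibrium path. It assumes that states are i.i.d., that the SCF is efficient in its range, and that a richness condition called \emph{selective punishment} holds. Such an SCF is implementable by finite mechanisms without transfers if and only if it is implementable in the one-shot model of CKSX with transfers. With three or more agents this is true however impatient they are. With two agents we need patience. The theorem covers, for example, a utilitarian voting rule that no one-shot mechanism without money can even approximate. For generic utilities and patient agents, efficiency in the range is also necessary for implementing a deterministic rule (Corollary \ref{cor2}).

The main obstacle is the following. CKSX remove mixed equilibria by means of a report that does not affect the sender's payoff as long as everybody agrees. Any chance of disagreement then makes that report truthful. In a repeated game, future play can depend on the report, and an arbitrarily small dependence invalidates the argument. Approximate control of continuation values is therefore not enough.

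We obtain exact control in two moves. First, we arrange that no equilibrium yields more total (or weighted) welfare than truth-telling. Second, we let each agent opt out of the continuation game for a small fee. Together these confine the equilibrium payoffs at date $t$ to a neighborhood of the truthful ones, whose size depends only on the fee at date $t$. No fee can be zero, since opting out must not occur in equilibrium. But the equilibrium correspondence of a finite game has a closed graph. So, given the earlier fees, we can make the fee at date $t$ small enough that every earlier error is at most $1/t$. As $t$ grows, the error at each fixed date is forced to zero.

Section \ref{lit} discusses earlier work and Section \ref{pre} sets up the model. Section \ref{main} proves Theorem \ref{th1}, and Section \ref{nomoney} proves Theorem \ref{th2}. Section \ref{end} concludes. Omitted proofs are in the appendix.

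\section{Related Literature}\label{lit}

\citet{LS11} study repeated implementation with randomly changing preferences. They show that, with some qualifications, efficiency in the range is necessary and sufficient when agents are patient. We owe to them the idea that payoffs are pinned down if the rule is efficient and each agent can secure his target payoff. They provide this security exactly, using integer games. We provide it only up to a fee, and recover exactness by a different argument.

\citet{MR17} introduce dynamic monotonicity and show that it is necessary and almost sufficient. \citet{AV19} show that it characterizes implementability with three or more agents. They also observe that continuation payoffs can act as side payments, so that a weakened Maskin monotonicity characterizes the implementable efficient rules, including utilitarian ones. Our Definition \ref{dm} is a version of their condition for quasilinear utilities, Markov states and public randomization, and our necessity proof follows their logic. What is new is sufficiency with finite mechanisms and all mixed equilibria.

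The closest result on finite mechanisms is that of \citet{LS15}. For efficient rules, they construct finite mechanisms under which every pure subgame perfect equilibrium is desirable and mixed equilibria are Pareto dominated. Complexity costs then remove the latter. Theorem \ref{th2} needs no such costs. It does use lotteries and a different richness condition, so the two results are not nested.

Our stage mechanism adapts that of CKSX, from which we take the report of one's own type, the report of a type profile, and the cross-checking of the two. Dictator lotteries, and the division of a decision into many small rounds, are due to \citet{AM92,AM94}. Bets on the next state are in the spirit of \citet{CM88}, and the recursive treatment of payoffs follows \citet{APS}. \citet{JS07} also replace money by linking decisions. They allow private information and obtain approximate efficiency as the number of decisions grows.

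\section{Preliminaries}\label{pre}

\subsection{Environment}

There are $n\geq 2$ agents, indexed modulo $n$, a finite set $A$ of at least two alternatives, and a finite set $\Theta$ of states. An outcome is an element of $X=\Delta(A)\times\R^n$, that is, a lottery and a vector of transfers. We identify lotteries with outcomes that have zero transfers. Agent $i$'s utility $u_i(x,\theta)$ is his expected utility from the lottery plus his transfer.

Adding a function of the state to $u_i$ changes no incentives. We may therefore normalize $\sum_a u_i(a,\theta)=0$, and we call $\theta_i=(u_i(a,\theta))_{a\in A}$ the \emph{type} of agent $i$. Let $\Theta_i$ be his set of types. We assume that distinct states have distinct type profiles, and we regard $\Theta$ as a subset of $\prod_i\Theta_i$.

Dates are $t=0,1,\ldots$. The state $\theta^t$ follows a Markov chain. The initial distribution and every transition probability $P_\theta\in\Delta(\Theta)$ have full support. States are \emph{i.i.d.} if all these distributions equal some $p$. Agent $i$ maximizes the expectation of $\sum_t\delta^tu_i(x^t,\theta^t)$, where $\delta\in(0,1)$. An SCF is a map $f:\Theta\to X$. Its value $V_i\in\R^\Theta$ to agent $i$ is defined by
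\[
V_i(\theta)=u_i(f(\theta),\theta)+\delta P_\theta\cdot V_i .
\]
Symbols without an agent's subscript denote vectors in $\R^n$.

\subsection{Regime and Solution}

A mechanism consists of a message set for each agent and a map from message profiles to $X$. A \emph{regime} assigns a mechanism to each history of messages. We require the transfers in a regime to be uniformly bounded. A regime is \emph{finite} if all its mechanisms have finite message sets. It is \emph{without transfers} if all its outcomes lie in $\Delta(A)$.

At date $t$ the agents observe $\theta^t$ and a sunspot, drawn independently and uniformly from $[0,1]$. The planner observes neither. We call the history at this point a \emph{node}. The agents then send messages simultaneously, and the messages become public. A subgame perfect equilibrium (SPE) is a profile of measurable behavior strategies that is an equilibrium from every node. Payoffs are bounded, so the one-shot deviation principle applies.

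\begin{definition}
A regime \textbf{implements} $f$ if (i) it has a pure SPE that ignores sunspots, and (ii) in every SPE, pure or mixed, the outcome is almost surely $f(\theta^t)$ at every date $t\geq0$. It implements $f$ \textbf{in pure strategies} if (i) holds and (ii) holds for every pure SPE.
\end{definition}

In particular, no transfers other than those prescribed by $f$ occur in equilibrium. Sunspots only add equilibria, so our sufficiency results also hold without them.

\subsection{Dynamic Monotonicity}

Suppose that the state is $\theta$ and the agents behave as though it were $r$. Agent $i$'s \emph{gain} and his \emph{temptation} to expose the lie are
\begin{align*}
\gamma_i(\theta,r)&=u_i(f(r),\theta)-u_i(f(\theta),\theta),\\
\rho_i(\theta,r)&=\begin{cases}
\max_{a}\,[u_i(a,\theta)-u_i(a,r)]-[u_i(f(r),\theta)-u_i(f(r),r)]&\text{if }P_\theta=P_r,\\
+\infty&\text{otherwise.}
\end{cases}
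\end{align*}
Thus $\rho_i\geq0$ and $\rho_i(\theta,\theta)=0$. The temptation is the most that agent $i$ could gain at $\theta$ from an offer that would not benefit him at $r$. If $P_\theta\neq P_r$, a bet on the next state makes this amount unbounded.

We call $f$ \emph{monotonic} if $\rho(\theta,r)\neq0$ whenever $f(\theta)\neq f(r)$. With i.i.d.\ states, $\rho_i(\theta,r)>0$ holds exactly when some $x\in X$ satisfies $u_i(x,r)\leq u_i(f(r),r)$ and $u_i(x,\theta)>u_i(f(r),\theta)$. In that case monotonicity is Maskin monotonicity on $X$. Theorem 1 of CKSX states that the latter is equivalent to one-shot mixed-strategy Nash implementability by a finite mechanism with lotteries and off-equilibrium transfers.

A \emph{deception} is the law of a process $(\theta^t,r^t)_{t\geq0}$ in $\Theta\times\Theta$ such that $\theta^{t+1}$ has distribution $P_{\theta^t}$ given $h^t=(\theta^0,r^0,\ldots,\theta^t,r^t)$. The law of $\theta^0$ is arbitrary. A deception is \emph{sustainable} if, for every $i$ and every $h^t$ of positive probability,
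\begin{equation}\label{sus}
\rho_i(\theta^t,r^t)\leq\E\Big[\sum_{s>t}\delta^{s-t}\gamma_i(\theta^s,r^s)\,\Big|\,h^t\Big].
\end{equation}

\begin{definition}\label{dm}
An SCF $f$ is \textbf{dynamically monotonic} if every sustainable deception satisfies $f(r^t)=f(\theta^t)$ almost surely for all $t$.
\end{definition}

Dynamic monotonicity implies monotonicity. Indeed, if $\rho(\theta,r)=0$, it is sustainable to start at $\theta$, report $r$, and tell the truth thereafter. For small $\delta$ the converse holds too, because the right side of (\ref{sus}) is then below every positive value of $\rho_i$.

\section{Main Result}\label{main}

\begin{theorem}\label{th1}
In the model of Section \ref{pre}, with transfers allowed, the following are equivalent for every $n\geq2$ and $\delta\in(0,1)$:
\begin{enumerate}
\item[(a)] $f$ is dynamically monotonic;
\item[(b)] some finite regime implements $f$;
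\item[(c)] some regime, finite or not, implements $f$ in pure strategies.
\end{enumerate}
\end{theorem}

Since the right side of (\ref{sus}) is finite, a sustainable deception has $P_{r^t}=P_{\theta^t}$. This gives:

\begin{corollary}\label{cor1}
If $P_\theta\neq P_r$ for all $\theta\neq r$, every SCF is implemented by some finite regime with transfers.
\end{corollary}

For instance, the hypothesis holds if the state is kept with some probability in $(0,1)$ and is otherwise redrawn from $p$. The off-equilibrium bets are large when this probability is small.

That (b) implies (c) is immediate. Appendix \ref{anec} shows that (c) implies (a). The rest of this section shows that (a) implies (b). Section \ref{mech} builds the stage mechanism, Section \ref{reg} embeds it in a regime, and Section \ref{proof1} analyzes the equilibria.

\subsection{The Mechanism}\label{mech}

A \emph{scheme} $\Gamma=(M,Q,g,\pi)$ consists of a finite set $M=\prod_iM_i$ of message profiles, a subset $Q$ of \emph{quiet} profiles, an outcome function $g:M\to X$, and \emph{promises} $\pi_i(m)\in\R^\Theta$ that vanish on $Q$. A promise is an addition to the continuation value, which may depend on the next state. We identify numbers with constant promises. At state $\theta$ the scheme defines a game with payoffs
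\[
U_i(m,\theta)=u_i(g(m),\theta)+P_\theta\cdot\pi_i(m).
\]
The scheme is \emph{exact} if, at every $\theta$, this game has a pure Nash equilibrium and every mixed Nash equilibrium is supported on quiet profiles with $g(m)=f(\theta)$.

Let $f$ be monotonic. We construct an exact scheme with parameters $\zeta>0$, $L>0$ and $\ell\in\R^n_{++}$. Put $\bar u=\max|u_i(a,\theta)-u_i(a',\theta)|$ and $\bar\gamma=\max|\gamma_i(\theta,r)|$. Fix $R$ larger than $\delta\bar\gamma/(1-\delta)$ and than all finite temptations, and let $\bar\rho_i=\min\{\rho_i,R\}$. We require that $\zeta\leq1$ and that $4\zeta$ be smaller than every positive value of every $\bar\rho_i$.

\subsubsection{Challenges}

For each agent $i$ and states $c,r$, let $a_i(c,r)$ maximize $u_i(a,c)-u_i(a,r)$ over $a\in A$. Choose $\beta_i(c,r)\in\R^\Theta$ with
\[
P_r\cdot\beta_i(c,r)=u_i(f(r),r)-u_i(a_i(c,r),r).
\]
If $P_c=P_r$, take it to be constant. Otherwise require also that $(P_c-P_r)\cdot\beta_i(c,r)=R$. The value at $\theta$ of challenging $r$ with $c$ is
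\[
T_i(c,r,\theta)=u_i(a_i(c,r),\theta)+P_\theta\cdot\beta_i(c,r)-u_i(f(r),\theta).
\]
Substituting the definitions gives
\begin{equation}\label{test}
T_i(\theta,r,\theta)\geq\bar\rho_i(\theta,r),\qquad T_i(c,r,\theta)\leq\rho_i(\theta,r)\quad\text{for all }c.
\end{equation}

\subsubsection{Dictator Lotteries}

For a type $s$, let $y(s)$ be the uniform lottery plus $\alpha s$, where $\alpha>0$ is small enough that this is a lottery for all types of all agents. Let $|\cdot|$ be the Euclidean norm. Since
\begin{equation}\label{score}
u_i(y(s),\theta)-\tfrac\alpha2|s|^2=\tfrac\alpha2\big(|\theta_i|^2-|s-\theta_i|^2\big),
\end{equation}
this quadratic scoring rule makes $s=\theta_i$ uniquely optimal. Choose $\kappa\in(0,1)$ such that $\kappa(\bar u+\alpha|s|^2)<\zeta$ for all types $s$.

\subsubsection{Message Space}

Agent $i$ sends
\[
m_i=(s_i,q_i,c_i)\in\Theta_i\times\Big(\prod_j\Theta_j\Big)\times(\Theta\cup\{\varnothing\}).
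\]
Here $s_i$ is a report of his own type and $q_i=(q_{ij})_j$ is a report of the type profile. He \emph{challenges} if $c_i\neq\varnothing$. He \emph{dissents} if he challenges, if $q_i\notin\Theta$, or if $q_{ij}\neq q_{jj}$ for some $j\neq i$. A profile is quiet if nobody dissents. Equivalently, nobody challenges and all the $q_i$ equal one state $r$, which we call the \emph{report}.

\subsubsection{Allocation Rule and Promises}

At a quiet profile with report $r$, let $g(m)=f(r)$ and $\pi(m)=0$. At any other profile, let
\begin{align}
g(m)&=(1-\kappa)\,x(m)+\frac\kappa n\sum_ky(s_k),\notag\\
\pi_i(m)&=\chi_i(m)-\frac{\kappa\alpha}{2n}|s_i|^2+\eta\,\tau_i(m)-L\ell_i\one\{\text{some }k\neq i\text{ dissents}\}.\label{prom}
\end{align}
The terms are as follows. If exactly one agent $k$ challenges and $q_k\in\Theta$, then $x(m)=a_k(c_k,q_k)$, $\chi_k(m)=\beta_k(c_k,q_k)-2\zeta$, and $\chi_i(m)=0$ for $i\neq k$. Otherwise $x(m)$ is a fixed alternative, and $\chi_i(m)=-(\bar u+1)\one\{c_i\neq\varnothing\}$. The cross-checking term is
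\[
\tau_i(m)=\sum_{j\neq i}\big(\one\{q_{ij}=s_j\}-\one\{q_{jj}=s_j\}\big)-\one\{q_{ii}\neq q_{i+1,i}\}.
\]
It vanishes whenever all the $q_k$ coincide.

The last two terms of (\ref{prom}) are zero at quiet profiles. Let $B$ bound, for all $i$ and $\theta$, the variation over $M$ of $U_i(\cdot,\theta)$ with these two terms omitted. We can take $B$ independent of $\zeta$, $\kappa$ and $L$. Set $\eta=B+1$.

\begin{lemma}\label{inc}
At every state $\theta$, the following hold for every agent $i$.
\begin{enumerate}
\item[(a)] The report $s_i$ affects neither quietness nor payoffs at quiet profiles. At any other profile, $s_i=\theta_i$ is uniquely optimal.
\item[(b)] If $j\neq i$ and $s_j=\theta_j\neq q_{ij}$, agent $i$ gains at least $\zeta$ by changing $q_{ij}$ to $\theta_j$, whatever change he makes to $c_i$ at the same time.
\item[(c)] If all $k\neq i$ send the same $q_{ki}$ and $q_{ii}$ differs from it, agent $i$ gains at least $\zeta$ by matching it, whatever change he makes to $c_i$ at the same time.
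\item[(d)] Let $q_k=r\in\Theta$ for all $k$, and let no $k\neq i$ challenge. Relative to $c_i=\varnothing$, the challenge $c_i=\theta$ gains at least $\bar\rho_i(\theta,r)-3\zeta$, which is positive if $\rho_i(\theta,r)>0$. If $\rho_i(\theta,r)=0$, every challenge loses at least $\zeta$.
\item[(e)] If $q_k=\theta$ for all $k$, withdrawing a challenge gains at least $\zeta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from (\ref{score}), since $\chi_i$ and $\tau_i$ do not depend on $s_i$.

In (b) and (c), the change raises $\tau_i$ by one. The last term of (\ref{prom}) depends on $m_i$ only through $q_{ii}$. It is thus unchanged in (b). It cannot fall in (c), where all other agents dissented before the change. So the gain is at least $\eta-B=1$.

In (d), the choice of $\kappa$ puts the gain from $c_i=c$ between $T_i(c,r,\theta)-3\zeta$ and $T_i(c,r,\theta)-\zeta$. Now apply (\ref{test}).

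Part (e) follows from (d) if nobody else challenges. Otherwise withdrawing saves $\bar u+1$ and costs at most $\bar u$ through the lottery.
\end{proof}

\begin{lemma}\label{exact}
The scheme is exact.
\end{lemma}

\begin{proof}
Fix $\theta$. If all others send $(\theta_k,\theta,\varnothing)$, parts (b), (c) and (e) of Lemma \ref{inc} show that a best reply has $q_i=\theta$ and $c_i=\varnothing$. All such messages give the same payoff, so truth-telling is an equilibrium.

Now take any mixed equilibrium. Call a message in its support \emph{safe} if, given that message, the profile is almost surely quiet. By (a), every other message in the support has $s_i=\theta_i$. Suppose that non-quiet profiles have positive probability.

\emph{Case 1: No message is safe.} Then every $s_j$ is truthful. By (b) and then (c), every $q_i$ equals $\theta$. By (e), nobody challenges. So the profile is almost surely quiet, a contradiction.

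\emph{Case 2: Some agent $i$ has a safe message, with $q_i=r$.} Then each $k\neq i$ almost surely sends $q_k=r$ and $c_k=\varnothing$. Quietness thus depends on $m_i$ alone. Hence no $k\neq i$ has a safe message, and $s_k=\theta_k$ almost surely. By (b) and (c), all messages in the support of agent $i$ have the same $q_i$, which must be $r$. So he challenges with a probability strictly between zero and one. This contradicts (d).

The profile is therefore almost surely quiet. Since the agents randomize independently, the report $r$ is deterministic. By (d), $\rho(\theta,r)=0$, and monotonicity gives $f(r)=f(\theta)$.
\end{proof}

\subsection{The Regime}\label{reg}

A finite regime \emph{delivers} the promises $\pi=(\pi_i)_i$ if it has a pure SPE that ignores sunspots and has the following property. When it is started one date after state $\theta$, all its SPE give agent $i$ the expected payoff $\delta P_\theta\cdot V_i+P_\theta\cdot\pi_i$, discounted to the date of $\theta$.

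\begin{lemma}\label{deliver}
With transfers, all promises can be delivered. A bounded set of promises requires only uniformly bounded transfers.
\end{lemma}

The proof is in Appendix \ref{adeliver}.

Take any exact scheme $\Gamma$, a vector $\ell\in\R^n_{++}$, numbers $\iota\in(0,1]$ and $\bar\varepsilon>0$, and a sequence of \emph{fees} $\varepsilon=(\varepsilon_t)$ in $(0,\bar\varepsilon]$. The regime $\mathcal R(\varepsilon)$ is \emph{active} at date $0$. At an active date $t$, agent $i$ sends $m_i\in M_i$ and $o_i\in\{0,1\}$, where $o_i=1$ means that he \emph{opts out}. The outcome is $g(m)$. If $m\in Q$ and $o=0$, the regime stays active. Otherwise it switches for good to a regime that delivers $\pi(m)+\varepsilon_t\varphi(o)$, where
\[
\varphi_i(o)=-\ell_i\big(\one\{o_k=1\text{ for some }k\neq i\}+\iota\,o_i\big).
\]
The same finite mechanism is thus played at all active dates.

Fix an SPE and an active node with date $t$ and state $\theta$. The \emph{surplus} $G\in\R^n$ at this node is the vector of continuation payoffs minus $V(\theta)$. For $m\in Q$, let $b(m)$ be $\delta$ times the expected surplus at the next node after $(m,0)$. The actions at the node form a Nash equilibrium of the finite game with payoffs
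\begin{equation}\label{node}
W(m,o)=U(m,\theta)+\varepsilon_t\varphi(o)+\one\{m\in Q,\ o=0\}\,b(m),
\end{equation}
and
\begin{equation}\label{rec}
G=\E[W(m,o)]-u(f(\theta),\theta).
\end{equation}

If $b=0$, opting out is strictly dominated in (\ref{node}), and the equilibria are those of $\Gamma$. In particular, consider playing a pure equilibrium of $\Gamma$ with $o=0$ at every active node, and the pure SPE of the delivering regime after any switch. This is a pure SPE that ignores sunspots, and its surplus is zero.

\subsection{Proof of Theorem \ref{th1}}\label{proof1}

Let $f$ be dynamically monotonic. We may assume that it is not constant. Use the scheme of Section \ref{mech} with $\ell=(1,\ldots,1)$, and take $\iota=\bar\varepsilon=1$. Let $S(\zeta,L)\geq0$ be the supremum of $\sum_iG_i$ over all fee sequences, all SPE and all active nodes. Step 1 shows that $S$ can be made small. Step 2 shows that it can be made zero. Step 3 chooses the fees.

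We use two inequalities. First, there is $K\geq\bar\gamma$, independent of $\zeta$ and $L$, such that at every non-quiet $m$,
\begin{equation}\label{burn}
U_i(m,\theta)-u_i(f(\theta),\theta)\leq K,\qquad\sum_i\big[U_i(m,\theta)-u_i(f(\theta),\theta)\big]\leq nK-L.
\end{equation}
This is because somebody dissents, so somebody else loses $L$. Iterating (\ref{rec}) gives $G_i\leq K/(1-\delta)$, so $S$ is finite.

Second, at an active node with state $\theta$, let $\mu_r$ be the probability of a quiet profile with report $r$, and let $e$ be the probability of a non-quiet profile. Then
\begin{equation}\label{chal}
\mu_r\big(\bar\rho_i(\theta,r)-3\zeta\big)\leq\E\big[\one\{m\text{ is quiet with report }r,\ o=0\}\,b_i(m)\big]+Be.
\end{equation}
To see this, let agent $i$ switch to $c_i=\theta$ whenever he would have sent $q_i=r$ and $c_i=\varnothing$, changing nothing else. If the profile was quiet, he gains at least $\bar\rho_i(\theta,r)-3\zeta$ by Lemma \ref{inc}(d), and forfeits the last term of (\ref{node}). If it was not, he loses at most $B$. The deviation is unprofitable, which gives (\ref{chal}).

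\subsubsection*{Step 1: Little Total Surplus}

\begin{claim}\label{c1}
$S(\zeta,L)\to0$ as $\zeta\to0$ and $L\to\infty$.
\end{claim}

\begin{proof}
Suppose not. Then there is a sequence of parameters with $\zeta\to0$ and $L\to\infty$, together with fees, equilibria and active nodes, along which $\sum_iG_i$ stays above a positive constant. In each, renumber the dates so that the node has date $0$, and consider play from that node.

Let $r^t$ be the report if the regime is active at $t$ and the profile is quiet. Let $r^t=\theta^t$ otherwise. The law of $(\theta^t,r^t)$ is a deception. Write $\gamma^t=\gamma(\theta^t,r^t)$. Let $N^t$ be the event that the regime is active at $t$ and the profile is not quiet, and put $\bar e=\sum_t\delta^t\Pr(N^t)$. Iterate (\ref{rec}), using (\ref{burn}) and $\varphi\leq0$. The surplus $G^t$ at an active node of date $t$ satisfies
\begin{align}
G^t_i&\leq\E\Big[\sum_{s\geq t}\delta^{s-t}\big(\gamma_i^s+K\one_{N^s}\big)\,\Big|\,\text{node}\Big],\label{it1}\\
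\sum_iG^0_i&\leq\E\Big[\sum_s\delta^s\sum_i\gamma^s_i\Big]-(L-nK)\,\bar e.\label{it2}
\end{align}
The left side of (\ref{it2}) is positive and the expectation is bounded, so $\bar e\to0$.

Fix a history $h^t$ of states and reports, viewed as an event. Apply (\ref{chal}) with $r=r^t$, and integrate over the active nodes of date $t$ that agree with $(\theta^0,r^0,\ldots,r^{t-1},\theta^t)$. Bound $b_i$ by (\ref{it1}). On the part of $h^t$ where the regime is inactive or the profile is not quiet, $r^t=\theta^t$ and hence $\bar\rho_i=0$. On the part where the regime is inactive at $t+1$, all later gains vanish. We obtain
\begin{equation}\label{approx}
\Pr(h^t)\,\bar\rho_i(\theta^t,r^t)\leq\E\Big[\one_{h^t}\sum_{s>t}\delta^{s-t}\gamma^s_i\Big]+3\zeta+(K+B)\,\delta^{-t}\bar e.
\end{equation}

The space $(\Theta\times\Theta)^{\mathbb N}$ is compact, so a subsequence of these laws converges weakly. The limit is a deception. The integrands in (\ref{approx}) are continuous, so the limit satisfies (\ref{sus}) with $\bar\rho_i$ in place of $\rho_i$. The right side of (\ref{sus}) is less than $R$. Hence $\bar\rho_i=\rho_i$ at all histories of positive probability, and the limit is sustainable. By dynamic monotonicity, all its gains vanish. The expectation in (\ref{it2}) therefore tends to zero along the subsequence, a contradiction.
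\end{proof}

\subsubsection*{Step 2: No Total Surplus}

\begin{claim}\label{c2}
$S(\zeta,L)=0$ for some $\zeta$ and $L$.
\end{claim}

\begin{proof}
Let $\rho_0$ be the minimum of $\sum_i\bar\rho_i(\theta,r)$ over pairs with $f(\theta)\neq f(r)$. It is positive by monotonicity. By Claim \ref{c1}, we can choose $\zeta$ and $L$ with
\[
3n\zeta+S\leq\rho_0/2,\qquad L\geq nK+2n^2|\Theta|KB/\rho_0 .
\]
Consider an active node with state $\theta$, and a report $r$ with $f(r)\neq f(\theta)$. We have $\sum_ib_i(m)\leq\delta S$. Summing (\ref{chal}) over $i$ gives $\mu_r(\rho_0-3n\zeta)\leq\mu_rS+nBe$, and so $\mu_r\leq2nBe/\rho_0$. All other reports have zero gain. By (\ref{rec}) and (\ref{burn}),
\[
\sum_iG_i\leq|\Theta|\,\frac{2nBe}{\rho_0}\,nK+(nK-L)e+\delta S\leq\delta S.
\]
Taking the supremum gives $S\leq\delta S$, so $S=0$.
\end{proof}

\subsubsection*{Step 3: Choosing the Fees}

Claim \ref{c2} and the next proposition, with $\lambda=(1,\ldots,1)$, complete the proof of Theorem \ref{th1}. We state the proposition for any exact scheme because we use it again in Section \ref{nomoney}.

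\begin{proposition}\label{fees}
Let $\mathcal R(\varepsilon)$ be built from an exact scheme as in Section \ref{reg}. Suppose that there is $\lambda\in\R^n_{++}$ such that $\lambda\cdot G\leq0$ for every fee sequence, every SPE and every active node. Then $\mathcal R(\varepsilon)$ implements $f$ for some fee sequence.
\end{proposition}

\begin{proof}
Given the fees, let $\Delta_t$ be the supremum of $|G|$ over all SPE and all active nodes of date $t$. We bound $\Delta_t$ in two ways.

\emph{A bound in terms of the current fee.} At an active node, let $\sigma$ be the product distribution of $m$, and let $\bar b$ be the expectation of the last term of (\ref{node}). By hypothesis, $\lambda\cdot\bar b\leq0$. Let
\[
d_i=\max_{m_i}U_i(m_i,\sigma_{-i},\theta)-U_i(\sigma,\theta)\geq0 .
\]
By opting out and sending a maximizer, agent $i$ obtains at least $U_i(\sigma,\theta)+d_i-2\varepsilon_t\ell_i$. His equilibrium payoff in (\ref{node}) is at most $U_i(\sigma,\theta)+\bar b_i$. Hence $\bar b_i\geq d_i-2\varepsilon_t\ell_i$ for all $i$. Combined with $\lambda\cdot\bar b\leq0$, this gives $\lambda_i\bar b_i\leq2\varepsilon_t\,\lambda\cdot\ell$.

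So $|\bar b_i|$ and $d_i$ are at most $C\varepsilon_t$, where $C$ depends only on $\lambda$ and $\ell$. In particular, $\sigma$ is a $C\varepsilon_t$-equilibrium of $\Gamma$. A limit of such profiles as the fee tends to zero is a Nash equilibrium of $\Gamma$, and has payoff $u(f(\theta),\theta)$. By compactness and (\ref{rec}), there is a function $\psi$, independent of the fee sequence, such that
\begin{equation}\label{coarse}
\Delta_t\leq\psi(\varepsilon_t),\qquad\lim_{x\downarrow0}\psi(x)=0 .
\end{equation}

\emph{A bound in terms of the next date.} For $x>0$ and $\Delta\geq0$, consider all games (\ref{node}) with fee $x$, any state $\theta$, and any function $b$ with $\max_m|b(m)|\leq\Delta$. Let $\Psi_x(\Delta)$ be the supremum, over these games and their Nash equilibria, of
\[
\big|\E[W]-u(f(\theta),\theta)\big|+1-\Pr\big(m\in Q,\ g(m)=f(\theta),\ o=0\big).
\]
The function $\Psi_x$ is nondecreasing. Exactness and $x>0$ give $\Psi_x(0)=0$. The Nash correspondence has a closed graph, so $\Psi_x(\Delta)\to0$ as $\Delta\to0$. By (\ref{rec}),
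\begin{equation}\label{fine}
\Delta_t\leq\Psi_{\varepsilon_t}(\Delta_{t+1}).
\end{equation}

\emph{The fees.} Put $\varepsilon_0=\bar\varepsilon$. Given $\varepsilon_0,\ldots,\varepsilon_{t-1}$, choose $\varepsilon_t\in(0,\bar\varepsilon]$ so small that
\[
\Psi_{\varepsilon_s}\circ\cdots\circ\Psi_{\varepsilon_{t-1}}\big(\psi(\varepsilon_t)\big)\leq1/t\qquad\text{for all }s<t .
\]
For this sequence, (\ref{coarse}) and (\ref{fine}) give $\Delta_s\leq1/t$ whenever $t>s$. Thus $\Delta_s=0$ for all $s$, and $b=0$ at every active node of every SPE. Since $\Psi_x(0)=0$, at every such node the outcome is almost surely $f(\theta)$ and the regime stays active. Section \ref{reg} exhibited the required pure SPE.
\end{proof}

\section{Implementation without Transfers}\label{nomoney}

In this section, states are i.i.d.\ and $f$ takes values in $\Delta(A)$. Write $v^*=\E_p[u(f(\theta),\theta)]$. The scheme of Section \ref{mech} now has constant promises and no current transfers, and it does not depend on $\delta$.

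\subsection{Efficiency and Selective Punishment}

Consider random pairs $(\theta,r)$ of states in which $\theta$ has law $p$. Following \citet{LS11}, call $f$ \emph{efficient in the range} if $\E[\gamma(\theta,r)]\geq0$ implies $\E[\gamma(\theta,r)]=0$. Every ex ante Pareto efficient rule has this property. Call $f$ \emph{strictly efficient in the range} if $\E[\gamma(\theta,r)]\geq0$ implies $f(r)=f(\theta)$ almost surely. An example is a rule that always selects the unique maximizer of $\lambda\cdot u(a,\theta)$, for fixed $\lambda\in\R^n_{++}$.

A rule that is strictly efficient in the range is monotonic. Indeed, $\rho(\theta,r)=0$ implies $\gamma(\theta,r)+\gamma(r,\theta)\geq0$. Exchanging equal small masses of $\theta$ and $r$ then yields a nonnegative expected gain, so $f(r)=f(\theta)$.

Without money, the planner needs some other way to affect payoffs. Call a finite one-shot mechanism without transfers \emph{determinate} if, at each state, it has a pure Nash equilibrium and all its mixed equilibria give the same payoffs. Constant mechanisms are determinate. So is the dictatorship of an agent who always has a unique favorite. Let $D\subset\R^n$ be the set of expected payoff vectors, under $p$, of determinate mechanisms.

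The set $D$ is convex. To see this, let the agents play two determinate mechanisms at once, and mix the two outcomes with fixed positive weights. Payoffs are additive across the two, so the marginals of any equilibrium are equilibria.

\begin{definition}
For $\ell\in\R^n_{++}$, let $\ell^i$ be $\ell$ with its $i$th coordinate replaced by zero. The SCF $f$ admits \textbf{selective punishment} if there are $\ell\in\R^n_{++}$ and $a_1,\ldots,a_n>0$ such that $v^*-a_i\ell^i\in\inte D$ for all $i$.
\end{definition}

In words, the planner can spare any one agent while lowering the payoffs of the others in fixed proportions.

Here is a simple sufficient condition. Suppose that $D$ contains a point $w^0\ll v^*$ and, for each $i$, a point $w^i$ with $w^i_i>v^*_i$ and $w^i_j=w^0_j$ for $j\neq i$. Take $\ell=(1-\beta)(v^*-w^0)$ with $\beta>0$ small. Then each $v^*-\ell^i$ lies in the interior of the simplex with vertices $w^0,\ldots,w^n$.

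\subsection{The Equivalence}

\begin{theorem}\label{th2}
Let states be i.i.d. Let $f:\Theta\to\Delta(A)$ be efficient in the range and admit selective punishment. Suppose that either $n\geq3$ and $\delta\in(0,1)$ is arbitrary, or $n=2$ and $\delta$ is sufficiently close to one. Then a finite regime without transfers implements $f$ if and only if $f$ is Maskin monotonic on $X$, that is, if and only if $f$ is implementable in one shot by a finite mechanism with transfers.
\end{theorem}

For rules that are strictly efficient in the range, the monotonicity requirement holds automatically. In the examples we use the natural zero of utility, which does not affect any of our conditions.

\begin{example}[Voting with intensities]
An odd number $n\geq3$ of agents decide on one proposal per period. Rejection gives everyone zero. The values of acceptance are independent and uniform on $\{-3,-1,1,3\}$. The utilitarian rule accepts when the values have a positive sum, and it is strictly efficient in the range.

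Constant rejection gives $w^0=0$. Dictatorship of agent $i$ gives him $1$ and the others $0$. Moreover, $0<v_i^*<1$, by symmetry and because agent $i$ is sometimes overruled. So the rule is implementable without transfers at every $\delta\in(0,1)$.

The rule accepts at $(3,-1,-1)$ and rejects at $(1,-1,-1)$ when $n=3$, although these states induce the same preferences over lotteries. Hence no one-shot mechanism without transfers implements it, even approximately.
\end{example}

\begin{example}[Allocating an object]
In each period one object is given to an agent or withheld. Values are positive, the highest value is always unique, and each agent has the highest value in some state. The rule gives the object to the agent who values it most. The constant mechanisms supply $w^0,\ldots,w^n$, so Theorem \ref{th2} applies. Here preferences over lotteries do not vary with the state at all.
\end{example}

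For patient agents, efficiency is generically all that has to be checked beyond selective punishment. Part (ii) below is a version of the necessity result of \citet{LS11}. The proof is in Appendix \ref{agen}.

\begin{corollary}\label{cor2}
Let states be i.i.d., and fix $f:\Theta\to A$. For Lebesgue almost every array of utilities, the following hold.
\begin{enumerate}
\item[(i)] If $f$ is efficient in the range and admits selective punishment, a finite regime without transfers implements it for every $\delta$ close to one, and for every $\delta$ if $n\geq3$.
\item[(ii)] If $f$ is not efficient in the range, then for $\delta$ close to one no regime implements it, even with transfers and in pure strategies.
\end{enumerate}
\end{corollary}

\subsection{Proof of Theorem \ref{th2}}

Necessity follows from Theorem \ref{th1}, since dynamic monotonicity implies monotonicity. For sufficiency, let $f$ be monotonic. Take $\ell$ and $a_1,\ldots,a_n$ from selective punishment, and let $\Gamma=(M,Q,g,\pi)$ be the scheme of Section \ref{mech} with this $\ell$. Fix $\zeta$. We choose $L$ below.

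Put $\ell^0=\ell$. The average of the points $-a_i\ell^i$, with weights proportional to $1/a_i$, equals $-a_0\ell^0$ for some $a_0>0$. So there is a compact convex set $Y$ with
\[
v^*+Y\subset\inte D,\qquad-a_k\ell^k\in\inte Y\quad(k=0,\ldots,n).
\]
Write $Y_a=\{a'd:0<a'\leq a,\ d\in Y\}$. By convexity, $Y_a+Y_{a'}\subset Y_{a+a'}$.

We need two lemmas, proved in Appendices \ref{asmall} and \ref{acone}. The first makes promises small, so that impatient agents can be paid out of the future. The second delivers payoffs near $v^*$, which may lie far outside $D$. It does so by running the scheme itself for finitely many periods.

\begin{lemma}\label{small}
Let $n\geq3$ and $\nu\in(0,1)$. There is an exact scheme $\Gamma_\nu$ whose profiles have the form $(m,z)$ with $m\in M$, and are quiet exactly when $m\in Q$. Its outcome is $\nu g(m)$ plus $1-\nu$ times a mixture of outcomes in $f(\Theta)$. Its promises are $\nu\pi_i(m)-F_i(m,z)$, where $0\leq F_i\leq\nu$.
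\end{lemma}

\begin{lemma}\label{cone}
There is $\bar a\in(0,1/2]$, independent of $\delta$, with the following property. Suppose that some exact scheme with outcomes in $\Delta(A)$ has promises in $\frac\delta{1-\delta}Y_{\bar a}$ at all non-quiet profiles. Then every vector of promises in $\frac\delta{1-\delta}Y_1$ is delivered by a regime without transfers.
\end{lemma}

Write $\Gamma_1=\Gamma$. At a non-quiet profile of $\Gamma_\nu$, let $k$ be the dissenter if there is only one, and let $k=0$ otherwise. By (\ref{prom}), the vector of promises is
\begin{equation}\label{shape}
\nu(-L\ell^k+\omega),
\end{equation}
where $\omega$ is bounded independently of $L$, $\nu$ and $\delta$.

Since $p$ has full support, efficiency in the range says that the closed convex cone generated by the vectors $\gamma(\theta,r)$ does not meet the unit simplex. Strict separation gives $\lambda\in\R^n_{++}$ with $\lambda\cdot\gamma(\theta,r)\leq0$ for all $\theta$ and $r$.

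Choose $L$ so large that two things hold for all $\nu$. First, $a_k(-\ell^k+\omega/L)\in Y$ in (\ref{shape}), so that the promises lie in $(\nu L/a_k)Y$. Second, the payoffs of $\Gamma_\nu$ satisfy
\begin{equation}\label{welf}
\lambda\cdot U(\cdot,\theta)\leq\lambda\cdot u(f(\theta),\theta)\qquad\text{at every profile and every }\theta .
\end{equation}
At quiet profiles, (\ref{welf}) follows from the choice of $\lambda$. At other profiles, the left side minus the right side is at most $\nu(\bar u\sum_i\lambda_i+\lambda\cdot\omega-L\,\lambda\cdot\ell^k)$, which is negative for large $L$.

Next arrange that $\nu L/a_k\leq\bar a\delta/(1-\delta)$ for all $k$. If $n\geq3$, take $\nu$ small. If $n=2$, take $\nu=1$ and $\delta$ close to one. Then $\Gamma_\nu$ satisfies the hypothesis of Lemma \ref{cone}.

For $o\neq0$, the vector $\varphi(o)$ is within $\iota|\ell|$ of some $-\ell^k$. Choose $\iota$ so small that $a_k\varphi(o)\in Y$ for that $k$. Then choose $\bar\varepsilon$ so small that $\varepsilon_t\varphi(o)\in\frac\delta{1-\delta}Y_{1/2}$ for all $o\neq0$ and all fees. Every vector of promises made at a switch now lies in $\frac\delta{1-\delta}Y_1$. By Lemma \ref{cone}, the regime $\mathcal R(\varepsilon)$ can be built from $\Gamma_\nu$ without transfers.

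Finally, iterate (\ref{rec}), using (\ref{welf}) and $\varphi\leq0$. This gives $\lambda\cdot G\leq0$ for every fee sequence, SPE and active node. Proposition \ref{fees} completes the proof. \qed

\section{Concluding Remarks}\label{end}

With lotteries and transfers, restricting the planner to finite mechanisms and counting mixed equilibria costs her nothing in our model. For rules that are efficient in the range, under i.i.d.\ states and selective punishment, the future can also replace the transfers, at any discount factor if there are at least three agents. This is the connection that CKSX proposed.

The results have limits. Without transfers, we have not characterized the implementable inefficient rules at a fixed discount factor, and we have not treated Markov states. Selective punishment is a sufficient condition, and we do not claim that it is necessary. Finally, our fees shrink over time, so the incentive not to opt out is strict at each date but not uniformly so. We do not know whether a stationary regime can always do as well.

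\appendix
\section{Appendix}

\subsection{Necessity in Theorem \ref{th1}}\label{anec}

Let a regime implement $f$ in pure strategies, and let $\sigma^*$ be a pure SPE that ignores sunspots. Every finite sequence of states has positive probability, so $\sigma^*$ yields the outcomes of $f$ along every such sequence.

Suppose that some sustainable deception has $f(r^t)\neq f(\theta^t)$ with positive probability. Keep its conditional law at an initial state where this happens, and use truthful reports from all other initial states. The result is sustainable. The agents can use the date-$t$ sunspot to draw $r^t$ from its conditional law given $(h^{t-1},\theta^t)$, never drawing a value of probability zero.

Define a pure strategy profile $\sigma$ as follows. As long as nobody has deviated, the agents send the messages that $\sigma^*$ prescribes after the states $r^0,\ldots,r^t$. If the first deviation occurs at date $t$, they follow $\sigma^*$ from then on as though the states had been $r^0,\ldots,r^t,\theta^{t+1},\theta^{t+2},\ldots$. Given $\theta^{t+1}$, earlier states do not affect the continuation game. So $\sigma$ is an equilibrium after any deviation.

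Consider a first deviation by agent $i$ at a node with $\theta^t=\theta$ and $r^t=r$. Let it yield the outcome $x$ and the continuation value $w_i\in\R^\Theta$. Since $\sigma^*$ is an SPE,
\[
u_i(x,r)+\delta P_r\cdot w_i\leq u_i(f(r),r)+\delta P_r\cdot V_i .
\]
By (\ref{sus}), $\rho_i(\theta,r)$ is finite. Hence $P_\theta=P_r$, and
\[
u_i(x,\theta)-u_i(x,r)\leq\rho_i(\theta,r)+u_i(f(r),\theta)-u_i(f(r),r).
\]
Adding the two inequalities, the deviation yields at most $u_i(f(r),\theta)+\delta P_\theta\cdot V_i+\rho_i(\theta,r)$. By (\ref{sus}), conforming yields at least as much. So $\sigma$ is a pure SPE. Its outcomes are $f(r^t)$, which contradicts implementation. \qed

\subsection{Proof of Lemma \ref{deliver}}\label{adeliver}

At the first date, agent $i$ reports $s_i\in\Theta_i$ and a guess $s_i'\in\Theta_{i+1}$. The lottery is $\frac1n\sum_ky(s_k)$, and his transfer is
\[
-\frac\alpha{2n}|s_i|^2+\one\{s'_i=s_{i+1}\}+H_i(s'_{i-1},s_{-i}),
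\]
where the function $H_i$ is chosen below. At all later dates, message sets are singletons and a fixed alternative is selected.

The last term does not depend on agent $i$'s message. By (\ref{score}), at state $\theta$ the unique equilibrium has $s_i=\theta_i$ and $s_i'=\theta_{i+1}$. The argument of $H_i$ is then the type profile $\theta$. We can thus choose $H_i$ so that agent $i$'s total payoff at each $\theta$ is $V_i(\theta)+\pi_i(\theta)/\delta$, and set $H_i=0$ outside $\Theta$. This delivers $\pi$, and $H_i$ is bounded when $\pi$ is. \qed

\subsection{Proof of Lemma \ref{small}}\label{asmall}

We use the rounds of \citet{AM92,AM94}. Choose $\xi>0$ with $2\xi<\nu\zeta$, and an integer $H>\bar u/\xi$. Agent $i$ sends $m_i$ and type profiles $z_i^1,\ldots,z_i^H$. If $c_i=\varnothing$, he must send $z_i^h=q_i$ for all $h$. If he challenges, $z_i$ is unrestricted.

The outcome of round $h$ is $f(r)$ if at least $n-1$ agents send $z_k^h=r\in\Theta$. Otherwise it is a fixed element of $f(\Theta)$. This is well defined because $n\geq3$. The outcome of $\Gamma_\nu$ is $\nu g(m)$ plus $1-\nu$ times the average of the round outcomes.

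Say that agent $i$ \emph{departs} in round $h$ if $z^h_i\neq q_i$. He departs \emph{first} if he departs in the earliest round in which anybody does. Let
\[
F_i=\xi\,\one\{i\text{ departs first}\}+\frac\xi H\,\#\{h:z_i^h\neq q_i\}\in[0,2\xi].
\]
At a quiet profile with report $r$, the outcome is $f(r)$ and all promises vanish.

If all other agents are truthful and do not challenge, agent $i$ cannot affect any round. Since $F_i\geq0$, truth-telling remains an equilibrium.

For the other equilibria we follow the proof of Lemma \ref{exact}. Part (a) of Lemma \ref{inc} is unchanged. The deviations in (b) and (c) remain strictly profitable. The agent corrects $q_i$, makes some challenge, and keeps $z_i$. This leaves the rounds unchanged and gains at least $\nu\zeta-2\xi$. In the situation of (d), every round yields $f(r)$ whatever agent $i$ does. So if $\rho_i(\theta,r)>0$, challenging with $c_i=\theta$ and no departures beats not challenging. If $\rho_i(\theta,r)=0$, not challenging beats every challenge.

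Case 2 and the last paragraph of that proof use nothing else, and they carry over. In Case 1 we obtain, as before, that $q_i=\theta$ almost surely for all $i$.

We claim that in this case nobody departs. Otherwise let $h$ be the earliest round in which some agent $i$ departs with positive probability. Take a message in his support that does so. It contains a challenge, and it departs first almost surely. Change $z_i^h$ to $\theta$.
\begin{itemize}
\item If nobody else departs in round $h$, the outcome is unchanged and he saves at least $\xi/H$.
\item If somebody else does, he no longer departs first. He saves at least $\xi$ and loses at most $\bar u/H<\xi$.
\end{itemize}
The change is profitable, which proves the claim. Part (e) now applies, so nobody challenges. This gives the contradiction in Case 1. \qed

\subsection{Proof of Lemma \ref{cone}}\label{acone}

Call $w\in\R^n$ \emph{attainable} if there is a finite regime without transfers that has a pure SPE ignoring sunspots, and all of whose SPE have ex ante payoff $w/(1-\delta)$. Such a regime delivers $\frac\delta{1-\delta}(w-v^*)$. So we must show that every point of $v^*+Y_1$ is attainable.

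First, every $w\in\inte D$ is attainable. Let $w^0$ be the expected payoff of a fixed alternative. For large $N$, the point $(w-\delta^Nw^0)/(1-\delta^N)$ lies in $D$. Play a determinate mechanism with this payoff for $N$ dates, and the fixed alternative thereafter. Backward induction shows that $w$ is attained.

By compactness of $Y$, there is $\bar a\in(0,1/2]$ such that $v^*+ad\in\inte D$ for all $d\in Y$ and $a\in[1,1+\bar a]$. We show by induction on $N$ that $v^*+ad$ is attainable for all $d\in Y$ and $a\in[\delta^N,1+\bar a]$. The case $N=0$ has just been proved.

Suppose that the statement holds for $N$. Take $d\in Y$ and $a\in[\delta^{N+1},\delta^N)$, and put
\[
a'=\min\{1,a/\delta\}\in[\delta^N,1],\qquad\mu=1-\frac{a-\delta a'}{1-\delta}\in(0,1].
\]
At the first date, the agents send messages in the given scheme and in a determinate mechanism with expected payoff $v^*+d$. The two outcomes are mixed with weights $\mu$ and $1-\mu$. If the profile in the scheme has promises $\pi$, continue with a regime that attains
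\[
v^*+a'd+\mu\,\frac{1-\delta}\delta\,\pi .
\]
By the hypothesis and the convexity of $Y$, this point equals $v^*+a''d''$ with $d''\in Y$ and $a''\in[a',a'+\bar a]$. So the regime exists by induction.

Up to a constant, the payoffs at the first date are $\mu$ times those of the scheme plus $1-\mu$ times those of the determinate mechanism. A pure equilibrium therefore exists at each state. In every equilibrium, the profile in the scheme is quiet and yields $f(\theta)$. The regime thus attains
\[
(1-\delta)\big[v^*+(1-\mu)d\big]+\delta(v^*+a'd)=v^*+ad .
\]
This completes the induction. Since $\delta^N\to0$, the lemma follows. \qed

\subsection{Proof of Corollary \ref{cor2}}\label{agen}

For almost every array of utilities, distinct states have distinct type profiles. We may assume that $f$ is not constant. Form the matrix with $n$ rows whose columns are $u(a,\theta)-u(f(\theta),\theta)$, for $\theta\in\Theta$ and $a\in f(\Theta)\setminus\{f(\theta)\}$. Its entries are linearly independent functions of the utilities. So for almost every array, all its square submatrices are nonsingular. Fix such an array.

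Since $p$ has full support, the nonnegative combinations of the columns are exactly the positive multiples of the expected gains $\E[\gamma(\theta,r)]$. There are two cases.

\emph{Case 1: Some expected gain is strictly positive in every coordinate.} Then $f$ is not efficient in the range. Repeat the corresponding reporting rule independently at each date. The right side of (\ref{sus}) tends to infinity as $\delta\to1$, while $\rho$ is finite. So for $\delta$ close to one, $f$ is not dynamically monotonic, and by Theorem \ref{th1} no regime implements it in pure strategies.

\emph{Case 2: No expected gain is strictly positive in every coordinate.} By separation, some nonzero $\lambda\geq0$ has a nonpositive inner product with every column. Let $J$ be the support of $\lambda$. Suppose that a combination of a nonempty set of columns, with positive coefficients, is nonnegative. Then each of these columns is orthogonal to $\lambda$, and the combination vanishes on $J$.

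The restrictions of these columns to $J$ lie in a hyperplane of $\R^J$. By nonsingularity there are fewer than $|J|$ of them, and so, again by nonsingularity, they are linearly independent. This contradicts the vanishing of the combination on $J$. Hence $f$ is strictly efficient in the range, and so it is efficient in the range and monotonic. If it admits selective punishment, Theorem \ref{th2} applies. \qed

\end{document}
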